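# Fixed Points and Lock-In of Incremental Policy Iteration under White Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limit behavior of incremental policy iteration when the plant is driven by white process noise and is not persistently probed. Call a controller *active* if its incremental term responds to the noise. We show that, in every dimension, least squares on increments and the incremental control law have no active stabilizing fixed point. The algorithm therefore leaves a fixed neighborhood of every active stabilizing operating point, however weak the noise. On a linear plant, it can converge to an active controller only at infinite average cost.

We then treat first-order linear plants with Gaussian noise, a forgetting factor sufficiently close to but below one, and a value kernel that is a continuous function of the model. From any initialization with a nonzero input gain estimate, this estimate diverges exponentially with positive probability while the feedback freezes. Endpoints aside, the stable poles at which it can freeze with negligible offset under slow forgetting are exactly those in $(1-\sqrt2,0)$, whatever the cost.

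## I. Introduction

Incremental control replaces a global model of a nonlinear plant by a linear relation between successive increments of the state and the input [2]. Estimating this relation by recursive least squares (RLS) and combining it with adaptive dynamic programming gives a family of model-free controllers used in flight control [3], [4]. Meng, Wang and Zhao [1] formulated a policy iteration version, called incremental policy iteration (IPI). Their stability and near-optimality analysis concerns a noise-free plant and takes a bound on the identification error as given. Their simulation runs under Gaussian noise.

In operation, the model determines the controller, and the controller generates the data to which the model is refitted. This suggests a question: *to which model does this loop settle when the plant is noisy?*

For regression on the states and inputs themselves, much is known. Under white noise the true model is a fixed point, although there may be others with suboptimal controllers [7], [8]. Under Gaussian white noise and without forgetting, the estimate converges for almost every plant, whatever the control law [9]. Under persistent excitation, RLS combined with policy iteration is input-to-state stable with respect to the noise [10]. Known failures come from exceptional plants [11], adversarial disturbances [12], bursting [13], or fixed points made unstable by colored noise [6].

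These results do not cover regression on increments. It is classical that differencing biases least squares [14], [15], so one might expect IPI to settle at a biased model. We show that it cannot settle at any active stabilizing one. The contributions are as follows.

- **i)** We prove that no active stabilizing fixed point exists, for any dimensions, weights and discount factor. For nonlinear plants differentiable at the equilibrium, this yields an exit-time bound from a neighborhood whose radius depends on neither the noise level nor the forgetting factor (Theorem 1).
- **ii)** For linear plants with vanishing probing, we prove that convergence to an active controller forces the average cost to diverge (Theorem 2).
- **iii)** For first-order linear Gaussian plants with slow forgetting and a kernel that depends continuously on the model, we exhibit a *lock-in* regime, determine its set of poles, and deduce that the adaptive loop is almost surely transient (Theorem 3).

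The idea of locating the possible limits of an adaptive loop through its stationary normal equations is due to Åström and Wittenmark [5] and Ljung [6]. Identity (8) below is a closed-loop matrix relative of the formula $(\mu-1)/2$ for the autocorrelation of a differenced autoregression with pole $\mu$, which is used in [15].

## II. Preliminaries

### A. Notations

The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and $\Delta v_k:=v_k-v_{k-1}$. A matrix is Schur if its spectral radius is less than one. The letter $C$ denotes a constant that may change from line to line.

Besides the ergodic theorem, Doob's inequality and Lévy's zero-one law, we use two standard facts.

- **(F1)** If $w_k$ is a scalar martingale difference sequence with bounded conditional variances and $v_k$ is adapted, then $\sum_{k<N}v_kw_{k+1}=o(\sum_{k<N}v_k^2)+O(1)$ almost surely (a.s.) [16].
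- **(F2)** On the $L^2$-closure of the polynomials of degree at most two in jointly Gaussian variables, each $L^q$ norm, $q<\infty$, is at most $C_q$ times the $L^2$ norm [17].

### B. Model and cost function

Consider the system
$$x_{k+1}=f(x_k,u_k)+\sigma w_{k+1},\qquad k\ge0,\tag{1}$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and $\sigma>0$. Put $z_k:=[x_k;u_k]$ and $X_k:=\Delta z_k$, with $x_0$ and $z_{-1}$ given. The stage cost is $x^\top Qx+u^\top Ru$ with $Q,R\succ0$, and the discount factor is $\gamma\in(0,1]$.

**Assumption 1.** The map $f$ vanishes at the origin and is differentiable there, with Jacobian $\Theta=[A\ \ B]$. The $w_k$, $k\in\mathbb Z$, are i.i.d. with mean zero and finite covariance $W\succeq0$. All signals are adapted to a filtration $(\mathcal F_k)$, and $w_{k+1}$ is independent of $\mathcal F_k$. □

Assumption 1 is in force throughout.

## III. Problem Formulation

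### A. Incremental policy iteration

The model $\hat\Theta_k=[\hat A_k\ \ \hat B_k]$ is updated with forgetting factor $\kappa\in(0,1]$ and $S_0\succ0$ by
$$e_{k+1}=\Delta x_{k+1}-\hat\Theta_kX_k,\qquad S_{k+1}=\kappa S_k+X_kX_k^\top,\qquad \hat\Theta_{k+1}=\hat\Theta_k+e_{k+1}X_k^\top S_{k+1}^{-1}.\tag{2}$$
Up to a transposition and an index shift, this is the identifier of [1], whose covariance matrix is $S_k^{-1}$.

Given a value kernel $P_k\succ0$, the improvement step minimizes $u_k^\top Ru_k+\gamma\hat x_{k+1}^\top P_k\hat x_{k+1}$, where $\hat x_{k+1}=x_k+\hat\Theta_kX_k$. Thus
$$Ru_k+\gamma\hat B_k^\top P_k(x_k+\hat\Theta_kX_k)=0.\tag{3}$$
This is a special case of the incremental law
$$u_k=K_kx_k+H_k(x_k-\hat\Theta_kz_{k-1})+\nu_k,\tag{4}$$
with $H_k=-(R+\gamma\hat B_k^\top P_k\hat B_k)^{-1}\gamma\hat B_k^\top P_k$, $K_k=H_k\hat A_k$, and probing signal $\nu_k=0$. Theorems 1 and 2 allow arbitrary adapted gains in (4). They therefore hold for every policy evaluation rule.

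### B. Study objectives

Call $\pi=(\hat\Theta,K,H)$ a *design*, and put $\pi_k:=(\hat\Theta_k,K_k,H_k)$. With a frozen design, no probing and $\sigma=1$, the linearized loop is
$$\bar z_{k+1}=F\bar z_k+Gw_{k+1},\qquad G:=\begin{bmatrix}I\\K+H\end{bmatrix},\qquad F:=G\Theta-\begin{bmatrix}0\\H\hat\Theta\end{bmatrix}.\tag{5}$$
If $F$ is Schur, the stationary covariance $\Sigma$ solves
$$\Sigma=F\Sigma F^\top+GWG^\top.\tag{6}$$
The prediction error is $(\Theta-\hat\Theta)\Delta\bar z_k+w_{k+1}-w_k$. Its stationary correlation with the regressor $\Delta\bar z_k$ is
$$\mathcal E(\pi,\Sigma):=(\Theta-\hat\Theta)(2\Sigma-F\Sigma-\Sigma F^\top)-WG^\top.\tag{7}$$

**Definition 1 (Fixed point).** A design is *stabilizing* if $F$ is Schur, and *active* if $HW\neq0$. A stabilizing design is a *fixed point* if $\mathcal E(\pi,\Sigma)=0$, that is, if $\hat\Theta$ is a least squares fit to its own closed-loop data. □

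For the law (3) with $W\succ0$, a design is active exactly when $\hat B\ne0$.

**Definition 2 (Lock-in).** Let $f(x,u)=ax+bu$ be scalar, and write $\hat\Theta_k=[\hat a_k\ \ \hat b_k]$. For $|\mu|<1$ and $\rho>0$, let $\mathcal L(\mu,\rho)$ be the event that
$$|\hat b_k|\to\infty\quad\text{and}\quad u_k-K_\infty x_k\to\iota_\infty$$
for some random $K_\infty,\iota_\infty$ with $|a+bK_\infty-\mu|<\rho$ and $|b\iota_\infty|<\rho\sigma$. We call $\mu$ a *lock-in pole* if $\mathbb P(\mathcal L(\mu,\rho))>0$ for every $\rho>0$. □

Our objectives are to decide whether fixed points exist, to draw the consequences for sample paths, and to determine the lock-in poles.

## IV. Main Results

### A. Absence of fixed points

The obstruction is algebraic.

**Proposition 1.** Let $\pi$ be active, and let $\Sigma\succeq0$ be any solution of (6). Then $\mathcal E(\pi,\Sigma)\ne0$. In particular, no active stabilizing design is a fixed point. □

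*Proof.* Put $T:=[-K\ \ I]$, so that $TG=H$ and $TF=H(\Theta-\hat\Theta)$. By (6) and (7),
$$H\mathcal E=T\big(2F\Sigma-F^2\Sigma-F\Sigma F^\top-GWG^\top\big)=-T(I-F)^2\Sigma.\tag{8}$$

Let $\mathcal R$ be the $F$-invariant subspace spanned by the columns of $F^jGW$, $j\ge0$. Iterating (6) gives $\Sigma\succeq\sum_{j<J}F^jGWG^\top(F^j)^\top$ for all $J$. Hence $\mathcal R$ lies in the range of $\Sigma$, and $F^j\to0$ on $\mathcal R$. It follows that $(I-F)^2\mathcal R=\mathcal R$.

If $\mathcal E=0$, then (8) gives $T\mathcal R=\{0\}$. Then $HW=TGW=0$, a contradiction. ■

In contrast, a nearly constant estimate nearly solves the normal equations, whatever the forgetting factor.

**Proposition 2.** If $\|\hat\Theta_k-\hat\Theta\|\le\delta$ for $0\le k\le N$, then
$$\Big\|\sum_{k<N}(\Delta x_{k+1}-\hat\Theta X_k)X_k^\top\Big\|\le\delta\Big(2\operatorname{tr}S_0+\sum_{k<N}\|X_k\|^2\Big).\qquad\square$$

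*Proof.* Put $\tilde\Theta_k:=\hat\Theta_k-\hat\Theta$. By (2), the $k$th summand is $\tilde\Theta_{k+1}S_{k+1}-\kappa\tilde\Theta_kS_k$. The sum therefore equals
$$\tilde\Theta_NS_N-\tilde\Theta_0S_0+(1-\kappa)\sum_{k<N}\tilde\Theta_kS_k.$$
The claim follows from $\|\tilde\Theta_kS_k\|\le\delta\operatorname{tr}S_k$ and the identity
$$\operatorname{tr}S_N+(1-\kappa)\sum_{k<N}\operatorname{tr}S_k=\operatorname{tr}S_0+\sum_{k<N}\|X_k\|^2.\qquad\blacksquare$$

Together, the two propositions give the exit-time bound.

**Theorem 1.** Let $\pi$ be active and stabilizing. There are constants $\delta,C>0$ and an a.s. finite function $N_0$ of the sequence $(w_k)$ such that, along (1), (2), (4), the time
$$\tau:=\inf\{k\ge0:\ \|\pi_k-\pi\|>\delta\ \text{ or }\ \|z_k\|>\delta\ \text{ or }\ \|\nu_k\|>\delta\sigma\}$$
satisfies
$$\tau\le N_0+CJ_0,\qquad J_0:=\big(\|z_{-1}\|^2+\|z_0\|^2+\operatorname{tr}S_0\big)/\sigma^2.$$
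None of $\delta,C,N_0$ depends on $\sigma$, $\kappa$, the initial data, or the rule generating the gains and the probing. If $f$ is linear, the condition on $z_k$ may be omitted from $\tau$. □

*Proof.* Let $1\le N<\tau$. By (1), (4) and differentiability, for $0\le k<N$,
$$z_{k+1}=Fz_k+\sigma Gw_{k+1}+r_k,\qquad\|r_k\|\le\delta'\big(\|z_k\|+\sigma\|w_{k+1}\|+\sigma\big),\tag{9}$$
where $\delta'\ge\delta$ tends to zero with $\delta$. For linear $f$, no bound on $z_k$ is needed here.

Let $\bar z$ solve (5) for $k\ge0$, with $\bar z_{-1}=\bar z_0=0$. Put
$$\zeta_k:=z_k/\sigma-\bar z_k,\qquad V_N:=\sum_{k=1}^N\big(1+\|\bar z_k\|^2+\|w_k\|^2\big).$$
Then $\zeta_{k+1}=F\zeta_k+r_k/\sigma$. Since $\sum_j\|F^j\|<\infty$, Young's convolution inequality gives, for small $\delta$,
$$\sum_{k=-1}^N\|\zeta_k\|^2\le C\big(J_0+\delta'^2V_N\big).$$

The summand in Proposition 2 is a fixed matrix-valued quadratic form in $(z_{k-1},z_k,z_{k+1})$. Let $\bar q_k$ be its value along $\bar z$. Proposition 2, the last display and the Cauchy–Schwarz inequality yield
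$$\Big\|\sum_{k<N}\bar q_k\Big\|\le C_1\big(\delta'V_N+J_0/\delta'\big),$$
with $C_1$ independent of small $\delta$.

By the ergodic theorem, a.s. $N^{-1}\sum_{k<N}\bar q_k\to\mathcal E$ and $V_N/N\to v$ for a finite constant $v$. Proposition 1 gives $\mathcal E\ne0$. Fix $\delta$ so that $C_1\delta'v<\|\mathcal E\|/2$. There is then an a.s. finite $N_0\ge1$, determined by $(w_k)$, such that $N_0\le N<\tau$ implies $N\|\mathcal E\|/2\le C_1J_0/\delta'$. This proves the bound. ■

**Remark 1.** The theorem can be restarted at any time, so exits recur forever. If the noise is bounded, then (9) keeps $\|z_k\|\le C(\|z_0\|+\sigma)$ until the design or the probing exits. For small $\sigma$ and $z_0$ and no probing, it is therefore the design that leaves. This applies in particular to the exact model with its optimal kernel, whenever that design is active and stabilizing. □

For linear plants there is a global statement, in which the limit need not be stabilizing.

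**Theorem 2.** Let $f$ be linear, and consider (1), (2), (4). Almost surely on the event that $\nu_k\to0$ and $\pi_k$ converges to an active design,
$$\frac1N\sum_{k\le N}\big(x_k^\top Qx_k+u_k^\top Ru_k\big)\to\infty.\qquad\square$$

*Proof.* Fix a sample path in this event on which (F1) and the law of large numbers for $w_kw_k^\top$ hold. Let $\pi$ be the limit, and suppose that $\sum_{k\le M}\|z_k\|^2\le CM$ for infinitely many $M$.

For each such $M$, choose $N\in[M/2,M]$ minimizing $\|z_{N-1}\|^2+\|z_N\|^2$. These boundary terms are then bounded. Along a subsequence, $N^{-1}\sum_{k<N}z_kz_k^\top\to\sigma^2\Sigma$ for some $\Sigma\succeq0$. All limits below are taken along it.

The recursion in (9) holds with $\sum_{k<N}\|r_k\|^2=o(N)$. By (F1), the averages of $w_{k+1}z_k^\top$ and $w_{k+1}z_{k-1}^\top$ tend to zero. Averaging $z_{k+1}z_{k+1}^\top$ then shows that $\Sigma$ solves (6). Likewise, the averages of $z_{k+1}z_k^\top$ and $w_kz_k^\top$ tend to $\sigma^2F\Sigma$ and $\sigma WG^\top$. Hence
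$$\frac1N\sum_{k<N}(\Delta x_{k+1}-\hat\Theta X_k)X_k^\top\to\sigma^2\mathcal E(\pi,\Sigma).$$

For every $\delta>0$, Proposition 2 applied from a sufficiently late time bounds this limit by $C\delta$. Thus $\mathcal E(\pi,\Sigma)=0$, contradicting Proposition 1. ■

### B. Lock-in

Theorem 2 leaves open the possibility that the state behaves well while the model does not converge. We now show that this happens.

**Assumption 2.** The plant is scalar, with $f=ax+bu$, $b\ne0$, and $w_k$ standard Gaussian. The input is given by (3) with $P_k=\mathcal P(\hat\Theta_k)$ for a continuous $\mathcal P:\mathbb R^2\to[Q,\infty)$. Moreover, $\kappa<1$ and $\hat b_0\ne0$. □

Assumption 2 is in force throughout this subsection. It covers a constant kernel trained offline, and any fixed number of value iteration sweeps on the current model started from $Q$. It does not cover the one-sample kernel update in the simulation of [1].

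The *loop state* is $\mathsf s_k:=(x_k,z_{k-1},\hat\Theta_k,S_k)$. The map $(\mathsf s_k,x_{k+1})\mapsto\mathsf s_{k+1}$ is continuous on $\{S\succ0\}$. It commutes with the scaling that multiplies all signals by $h>0$ and $S$ by $h^2$, so we take $\sigma=1$. Put
$$\varepsilon:=1-\kappa,\qquad R_k:=\frac{R}{\gamma P_k}\le\frac{R}{\gamma Q}.$$

Define $U_k$, $M_k$ and $s_k$ by
$$S_k=\begin{bmatrix}U_k&M_kU_k\\M_kU_k&M_k^2U_k+s_k\end{bmatrix}.$$
Thus $M_k$ is the average past feedback gain, and $s_k$ measures the excitation transverse to it. Set
$$\begin{aligned}&c_k:=\hat a_k+\hat b_kM_k,&&\xi_k:=\Delta u_k-M_k\Delta x_k,&&\iota_k:=u_{k-1}-M_kx_{k-1},\\&y_k:=x_k+c_k\Delta x_k,&&\eta_k:=-\hat b_k\xi_k,&&\alpha_k:=\kappa U_k/U_{k+1}.\end{aligned}$$
Then $u_k=M_kx_k+\iota_k+\xi_k$ and $\hat x_{k+1}=y_k-\eta_k$. Block elimination in (2) gives
$$\begin{aligned}U_{k+1}&=\kappa U_k+(\Delta x_k)^2,& c_{k+1}U_{k+1}&=\kappa c_kU_k+\Delta x_{k+1}\Delta x_k,\\ s_{k+1}&=\kappa s_k+\alpha_k\xi_k^2,&\hat b_{k+1}&=\hat b_k+\alpha_k\xi_ke_{k+1}/s_{k+1},\\ M_{k+1}&=M_k+\xi_k\Delta x_k/U_{k+1},&\iota_{k+1}&=\iota_k+\xi_k-(M_{k+1}-M_k)x_k.\end{aligned}\tag{10}$$
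The law (3) and the prediction error become
$$\xi_k=-\frac{\hat b_ky_k+R_k(\iota_k+M_kx_k)}{R_k+\hat b_k^2},\qquad\eta_k-y_k=\frac{R_ku_k}{\hat b_k},\qquad e_{k+1}=x_{k+1}+\eta_k-y_k.\tag{11}$$
Finally, put $\Xi_k:=\hat b_k^2s_k$, $Z_k:=\kappa\Xi_k+\alpha_k\eta_k^2$ and $\omega_k:=\alpha_k\eta_k^2/Z_k\in[0,1)$. By (10),
$$\begin{gathered}\frac{\hat b_{k+1}}{\hat b_k}=1-\frac{\alpha_k\eta_ke_{k+1}}{Z_k},\qquad\frac{s_{k+1}}{s_k}=\frac{\kappa}{1-\omega_k},\\ \Xi_{k+1}=\kappa\Xi_k+\alpha_k\big(\eta_k^2-2\eta_ke_{k+1}+\omega_ke_{k+1}^2\big).\end{gathered}\tag{12}$$
Since $e_{k+1}$ has a conditional density, a.s. $\hat b_k\ne0$ for all $k$. So $\mathsf s_k$ is a Markov chain on $\mathcal S:=\{S\succ0,\ \hat b\ne0\}$.

We compare the loop with a static feedback. Fix $|\mu|<1$, put $K:=(\mu-a)/b$, and assume $\varepsilon\le(1-|\mu|)/2$. Let $\bar x_{k+1}=\mu\bar x_k+w_{k+1}$ be stationary. Then
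$$\bar U:=\mathbb E(\Delta\bar x_k)^2=\frac2{1+\mu},\qquad\bar c:=\frac{\mathbb E[\Delta\bar x_{k+1}\Delta\bar x_k]}{\bar U}=\frac{\mu-1}2.$$
For $\bar y_k:=\bar x_k+\bar c\,\Delta\bar x_k$, direct computation gives
$$Y:=\mathbb E\bar y_k^2=\frac{1+\mu+\mu^2-\mu^3}{2(1-\mu^2)}>0,\qquad D:=-\mathbb E[\bar y_k\bar x_{k+1}]=\frac{-\mu(1+2\mu-\mu^2)}{2(1-\mu^2)}.$$
Hence $D>0$ for $1-\sqrt2<\mu<0$, and $D<0$ outside the closure of this interval. On the interval, put
$$\chi(\mu):=\frac D{Y+2D}=\frac{-\mu(1+2\mu-\mu^2)}{1-\mu-3\mu^2+\mu^3}.$$

The comparison lasts until the stopping time
$$\tau_\mu:=\inf\{k\ge0:\ |b(u_k-Kx_k)|+|\eta_k-y_k|>\varepsilon(1+|x_k|)\}.$$
Consider initial states with $|c_0|\le2$ and $|x_0|,|x_{-1}|,U_0\le L$. Write $v_k=\mathcal O(\varepsilon^q)$ if
$$|v_k|\le\varepsilon^qg_k+g_k'\qquad\text{for }0\le k<\tau_\mu,$$
where $g_k,g_k'\ge0$ are functions of the noise, common to all these initial states, such that:

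- $g_k=g(w_{k+1},w_k,\dots)$ is stationary, and each of its moments has a bound depending only on $\mu$;
- each moment of $g_k'$ decays geometrically in $k$, with constants that may depend on $L$ and $\varepsilon$.

Let $\langle v\rangle_j:=\varepsilon\sum_{i=0}^{j-1}\kappa^{j-1-i}v_i$. By the Hölder and Minkowski inequalities, $\mathcal O$ obeys the usual rules for sums and products. It also passes from $v_k$ to $\langle v\rangle_k$ and $\langle v\rangle_{k+1}$.

**Proposition 3.** For the initial states above,
$$\sqrt{\alpha_k}\,\eta_k=\bar y_k+\mathcal O(\varepsilon^{1/2}),\qquad\sqrt{\alpha_k}\,e_{k+1}=\bar x_{k+1}+\mathcal O(\varepsilon^{1/2}).\tag{13}$$
With $n_i:=\omega_i\alpha_ie_{i+1}^2\ge0$ and $j\in\{k,k+1\}$,
$$\varepsilon\Xi_j=Y+2D+\langle n\rangle_j+\varepsilon\kappa^j\Xi_0+\mathcal O(\varepsilon^{1/2}).\qquad\square\tag{14}$$

*Proof.* For $k<\tau_\mu$,
$$|x_{k+1}-\bar x_{k+1}|\le(|\mu|+\varepsilon)|x_k-\bar x_k|+\varepsilon(1+|\bar x_k|).$$
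Thus $x_i=\bar x_i+\mathcal O(\varepsilon)$ for $i=k-1,k,k+1$.

A quadratic form $\bar v_k$ in $(\bar x_{k-1},\bar x_k,\bar x_{k+1})$ has summable covariances. Its exponentially weighted average over the infinite past therefore has variance at most $C\varepsilon$. By (F2), $\langle\bar v\rangle_j=\mathbb E\bar v_0+\mathcal O(\varepsilon^{1/2})$. Applied to (10), this gives
$$\varepsilon U_j=\bar U+\mathcal O(\varepsilon^{1/2}),\qquad\varepsilon U_k(c_k-\bar c)=\mathcal O(\varepsilon^{1/2}).$$

Next, unroll the recursion for $c_kU_k$ and apply the Cauchy–Schwarz inequality:
$$c_k^2U_k\le\kappa^kc_0^2U_0+\big(U_{k+1}-\kappa^{k+1}U_0\big).\tag{15}$$
Hence $\alpha_kc_k^2\le4$, and $d_k:=\sqrt{\alpha_k}\,|c_k-\bar c|\le3$. Consequently,
$$\bar Ud_k\le3|\bar U-\varepsilon U_k|+\varepsilon U_k|c_k-\bar c|,\qquad\bar U(1-\alpha_k)\le|\bar U-\varepsilon U_{k+1}|+\varepsilon(\Delta x_k)^2.$$
Both right-hand sides are $\mathcal O(\varepsilon^{1/2})$. Since $\eta_k-y_k=\mathcal O(\varepsilon)$, this proves (13). Unrolling the last recursion in (12) and inserting (13) gives (14). ■

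When $D>0$, the chain has a trap. Let $\mathcal T_\delta$ be the open set of states with
$$|x_0|,|x_{-1}|,|c_0|<2,\qquad\tfrac12<U_0<2,\qquad\max\{s_0,\ \hat b_0^{-2},\ |M_0-K|,\ |\iota_0|\}<\delta.$$
Given $\chi>0$, let $\mathcal L^+$ be the part of $\mathcal L(\mu,\rho)$ on which
$$\liminf_{k\to\infty}\tfrac1k\log|\hat b_k|\ge\chi\varepsilon,\qquad\liminf_{k\to\infty}\tfrac1k\log\|S_k^{-1}\|\ge2\chi\varepsilon.\tag{16}$$

**Proposition 4.** Let $1-\sqrt2<\mu<0$ and $0<\chi<\chi(\mu)$. If $\varepsilon$ is below a threshold depending only on $\mu$ and $\chi$, then for every $\rho>0$,
$$\lim_{\delta\to0}\ \inf_{\mathsf s\in\mathcal T_\delta}\mathbb P_{\mathsf s}(\mathcal L^+)=1.\qquad\square$$

*Proof.* In this proof, the constants in $\mathcal O$ may also depend on $\chi$. Choose $Y^*$ with $Y/(1-2\chi)<Y^*<Y+2D$, and define
$$\Phi_k:=\max\Big\{s_k,\frac{Y^*}{\varepsilon\hat b_k^2}\Big\},\qquad I_k:=\mathbf 1\{\varepsilon\Xi_{k+1}<Y^*\},\qquad\ell_k:=\log^+\frac{\hat b_k^2}{\hat b_{k+1}^2}.$$

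*Step 1: the increments of $\log\Phi_k$.* If $I_k=0$, then $\Phi_{k+1}=s_{k+1}\le(\kappa+\varepsilon\alpha_k\eta_k^2/Y^*)\Phi_k$. If $I_k=1$, then $\Phi_{k+1}\le\exp(\ell_k)\Phi_k$. In both cases,
$$\log(\Phi_{k+1}/\Phi_k)\le-\varepsilon+\varepsilon\alpha_k\eta_k^2/Y^*+I_k(1+\ell_k).$$
By (14), $I_k=\mathcal O(\varepsilon^{1/2})$, so $I_k=I_k^8=\mathcal O(\varepsilon^4)$. Using $I_k\ell_k\le\varepsilon^{-2}I_k+\varepsilon^2\ell_k^2$ and (13), we obtain
$$\log(\Phi_{k+1}/\Phi_k)\le-\varepsilon(1-\bar y_k^2/Y^*)+\mathcal O(\varepsilon^{3/2})+\varepsilon^2\ell_k^2.\tag{17}$$

*Step 2: the last term.* By (12), $\hat b_{k+1}/\hat b_k=1-\psi e_{k+1}$ with $\psi$ being $\mathcal F_k$-measurable. Given $\mathcal F_k$, the error $e_{k+1}$ is Gaussian with unit variance. Its mean $m$ satisfies $|m|\le1+|x_k|$ when $k<\tau_\mu$.

For $\psi\ne0$ and $h\le1/2$, the set $\{e:|1-\psi e|\le h\}$ is an interval of length $2h/|\psi|$ on which $|e|\ge1/(2|\psi|)$. With $\varphi$ the standard normal density, its conditional probability is at most
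$$4h\sup_e|e|\varphi(e-m)\le2h(1+|m|).$$
For $\psi=0$ the set is empty. Hence $\mathbb E[\ell_k^2+\ell_k^4\mid\mathcal F_k]=\mathcal O(1)$.

The martingale $\mathcal M_k:=\sum_{j<k\wedge\tau_\mu}(\ell_j^2-\mathbb E[\ell_j^2\mid\mathcal F_j])$ therefore satisfies $\mathbb E\mathcal M_k^2\le Ck$. By Doob's inequality on dyadic blocks, $\sup_{k\ge1}|\mathcal M_k|/k^{3/4}$ is bounded in $L^2$, uniformly in the initial state.

*Step 3: exponential decay.* Apart from $\varepsilon^2\mathcal M_k$, the partial sums of (17) are bounded by those of a stationary ergodic sequence and an a.s. summable one. Neither sequence depends on the initial state. The stationary one has mean at most $-\varepsilon(1-Y/Y^*)+C\varepsilon^{3/2}$. Fix $\varepsilon$ small enough that this is less than $-2\chi\varepsilon$.

Also, $\mathbb P(|\Delta x_k|<h)\le h$ for $k\ge1$. So for every $\beta>0$ there is $C_\beta$, independent of $\delta$ and of $\mathsf s\in\mathcal T_\delta$, such that with probability at least $1-\beta$, for all finite $k\le\tau_\mu$,
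$$\Phi_k\le C_\beta\,\delta\exp(-2\chi\varepsilon k),\qquad|x_k|\le C_\beta(k+1),\qquad|\Delta x_k|\ge\frac1{C_\beta k^2}\ \ (k\ge1).$$

*Step 4: $\tau_\mu=\infty$ on this event.* For $k\le\tau_\mu$, the quantities $U_k^{\pm1}$ and $U_{k+1}^{\pm1}$ are bounded by a polynomial in $k$ that does not depend on $\delta$. By (15), so are $c_k$ and $y_k$. As long as $|M_k-K|+|\iota_k|\le1$, equations (10) and (11) give, for small $\delta$,
$$|\xi_k|+|M_{k+1}-M_k|+|\iota_{k+1}-\iota_k|\le C\sqrt\delta\,(k+1)^C\exp(-\chi\varepsilon k).$$
The right-hand side is summable. By induction, $|M_k-K|+|\iota_k|+|\xi_k|\le C\sqrt\delta$ for all finite $k\le\tau_\mu$.

By (11), the left side of the inequality defining $\tau_\mu$ is then at most $C\sqrt\delta(1+|x_k|)$. For small $\delta$, this forces $\tau_\mu=\infty$. Hence $M_k$ and $\iota_k$ converge exponentially fast to limits $K_\infty$ and $\iota_\infty$ within $C\sqrt\delta$ of $K$ and $0$, and $u_k-K_\infty x_k\to\iota_\infty$.

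Finally, (16) follows from the bound on $\Phi_k$ and $\|S_k^{-1}\|\ge1/s_k$. Since $\beta$ was arbitrary, the proof is complete. ■

The trap can be entered from anywhere, through a long quiet period followed by a pulse.

**Proposition 5.** For every $\mathsf s_0\in\mathcal S$ and $\delta>0$, some finite sequence of values $x_1,\dots,x_J$ gives $\mathsf s_J\in\mathcal T_\delta$. □

*Proof.* *Step 1: pulses.* Suppose $\xi_k\ne0$, and put $p:=S_{k+1}^{-1}X_k$. This vector is parallel to $S_k^{-1}X_k$. Hence $p_2\ne0$ and
$$\mathcal K(\mathsf s_k):=-\frac{p_1}{p_2}=M_k-\frac{s_k\Delta x_k}{U_k\xi_k}.\tag{18}$$
The first row of $S_{k+1}p=X_k$ shows that $\mathcal K(\mathsf s_k)\ne M_{k+1}$ if $\Delta x_k\ne0$.

Take $x_{k+1}=t$ and $x_{k+2}\in\{0,t\}$. As $|t|\to\infty$, locally uniformly in $\mathsf s_k$,
$$\hat\Theta_{k+1}=tp^\top+O(1),\quad u_{k+1}=\mathcal K(\mathsf s_k)t+O(1),\quad\hat\Theta_{k+2}=tp^\top+O(1),\quad u_{k+2}=O(t).\tag{19}$$
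The first two relations follow directly from (2) and (3). For the third, (11) gives $e_{k+2}=O(t)$. Also $S_{k+2}^{-1}X_{k+1}=O(1/t)$, because $S_{k+1}$ does not depend on $t$. The fourth follows from (3).

*Step 2: aiming.* We claim that from any state in $\mathcal S$, four steps lead to a state with $\xi\ne0$ and $|\mathcal K-K|<\delta$.

If $\hat b_k\ne0$, then $\hat b_{k+1}$ is an affine function of $x_{k+1}$ that is not identically zero. Choose $x_1\ne x_0$ with $\hat b_1\ne0$. Then $y_2$ is quadratic in $x_2$, with leading coefficient $\Delta x_1/U_2\ne0$. By (11), a large $x_2$ gives $\xi_2\Delta x_2\ne0$.

Now take $x_3=t$ large. By (19),
$$\xi_3=(\mathcal K(\mathsf s_2)-M_3)t+O(1)\ne0.$$
Also by (19), the choice $x_4=x_3$ would give $\xi_4=-(R_4u_3+\hat b_4t)/(R_4+\hat b_4^2)\ne0$. Fix such a $t$.

The function $x_4\mapsto\xi_4/\Delta x_4$ is continuous away from $x_3$, and tends to infinities of opposite signs on the two sides of $x_3$. By (19), it has the same finite limit at $\pm\infty$. It therefore omits at most one real value. Since $M_4,s_4,U_4$ do not depend on $x_4$, formula (18) shows that $\mathcal K(\mathsf s_4)$ omits at most two values. This proves the claim.

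*Step 3: coming to rest.* Use Step 2 to reach $\xi_k\ne0$, and then apply the values $t,0,0$. By (11) and (12),
$$\hat b_{k+3}/\hat b_{k+2}=(\kappa\Xi_{k+2}+\alpha_{k+2}\eta_{k+2}y_{k+2})/Z_{k+2}.$$
By (19), $\Xi_{k+2}\to\infty$, while $\eta_{k+2}y_{k+2}\ge-(\eta_{k+2}-y_{k+2})^2/4$ is bounded below. So $\hat b_{k+3}\ne0$ for large $t$.

Restart time at $k+3$, and keep $x_j=0$. Then $M_j$, $c_j$, $\kappa^{-j}U_j$ and $\kappa^{-j}\hat b_js_j$ are constant, and
$$\kappa^{-j}s_j=s_0+\sum_{i<j}\kappa^{-i-1}\xi_i^2,\qquad u_j=\frac{\hat b_j^2}{R_j+\hat b_j^2}\,u_{j-1}=-\frac{\hat b_j^2}{R_j}\,\xi_j.$$
Thus $|\hat b_j|$ is nonincreasing, $\hat\Theta_j$ is bounded, and $R_j$ is bounded away from zero.

If the series diverged, then $\hat b_j\to0$. The sequences $u_j$ and $\xi_j=\Delta u_j$ would then decay faster than any exponential, making the series converge. So the series converges. It follows that $\hat b_j$ has a nonzero limit and $\kappa^{-j/2}u_j\to0$. Therefore $\mathsf s_j$, scaled by $\kappa^{-j/2}$, converges to some $\mathsf s^\infty\in\mathcal S$.

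*Step 4: entering the trap.* Apply Step 2 to $\mathsf s^\infty$. This gives four values and a state with $\xi\ne0$ and $\mathcal K=K'$, where $|K'-K|<\delta$. After $j$ quiet steps, apply these four values multiplied by $\kappa^{j/2}$, and then the values $1,0$.

Up to scaling, the last two values form a pulse of height $t=\kappa^{-j/2}$. By continuity, (10) and (19), the final state satisfies, as $j\to\infty$,
$$x=0,\qquad z_{-1}\to\begin{bmatrix}1\\K'\end{bmatrix},\qquad S\to\begin{bmatrix}1&K'\\K'&K'^2\end{bmatrix},\qquad cU\to-1,\qquad|\hat b|\to\infty.$$
Thus $U\to1$, $M\to K'$, $s\to0$, $\iota\to0$ and $c\to-1$. The state lies in $\mathcal T_\delta$ for large $j$. ■

We can now determine the lock-in poles.

**Theorem 3.** Under Assumption 2, the following hold for every initial state in $\mathcal S$, including those with the exact model.

- **(i)** Let $1-\sqrt2<\mu<0$ and $0<\chi<\chi(\mu)$. There is $\kappa_0(\mu,\chi)<1$ such that $\mu$ is a lock-in pole for all $\kappa\in(\kappa_0,1)$. Moreover, for every $\rho>0$, the event $\mathcal L(\mu,\rho)$ and the exponential growth (16) occur together with positive probability.
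- **(ii)** Let $-1<\mu<1-\sqrt2$ or $0<\mu<1$. There is $\kappa_0(\mu)<1$ such that $\mu$ is not a lock-in pole for any $\kappa\in(\kappa_0,1)$.
- **(iii)** There is an absolute constant $\kappa_*<1$ such that, for $\kappa\in(\kappa_*,1)$, the chain a.s. visits each compact subset of $\mathcal S$ only finitely often. In particular, it has no stationary distribution on $\mathcal S$.

The thresholds do not depend on $a,b,Q,R,\gamma,\sigma$ or $\mathcal P$. □

*Proof.* (i) By Proposition 4, choose $\delta$ with $\mathbb P_{\mathsf s}(\mathcal L^+)\ge1/2$ on $\mathcal T_\delta$. Take a path to $\mathcal T_\delta$ from Proposition 5. Since $\mathcal T_\delta$ is open, nearby paths from nearby initial states also end there. The density $\prod_k\varphi(x_{k+1}-ax_k-bu_k)$ of a path is positive and jointly continuous in the path and the initial state.

The event $\mathcal L^+$ is invariant under time shifts. By the Markov property, $\mathbb P_{\mathsf s}(\mathcal L^+)$ is therefore bounded away from zero on each compact subset of $\mathcal S$.

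(ii) Here $D<0$. On $\mathcal L(\mu,\varepsilon/2)$, the inequality defining $\tau_\mu$ fails from some time on, by (11). Hence $x_k$ a.s. grows at most polynomially.

Moreover, $|c_k|\le2$ infinitely often. Indeed, $\kappa^{-k}U_k\to\infty$ a.s., because $|\Delta x_k|\ge k^{-2}$ eventually. So if $|c_k|>2$ for all large $k$, then (15) would give $U_{k+1}\ge3U_k$ eventually, contradicting polynomial growth.

By the Markov property, it suffices to show that $\{\tau_\mu=\infty,\ |\hat b_k|\to\infty\}$ is a null event when $|c_0|\le2$. Work on this event, and write $\operatorname{av}(v):=\limsup_NN^{-1}\sum_{k<N}v_k$.

By (13) and (14), $\Xi_k$ grows at most polynomially, and hence so does $s_k$. The second identity in (12) gives
$$\operatorname{av}(\omega)\le-\log\kappa\le\varepsilon+\varepsilon^2.$$
Since $\omega_k^2\le\omega_k$, the Cauchy–Schwarz inequality and (13) yield $\operatorname{av}(\langle n\rangle)\le\operatorname{av}(n)\le C\varepsilon^{1/2}$.

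Choose $Y^*$ with $\max\{0,Y+2D\}<Y^*<Y$, and put $I_k':=\mathbf 1\{\varepsilon Z_k>Y^*\}$. Since $\varepsilon Z_k\le\varepsilon\Xi_k+\mathcal O(\varepsilon)$, equation (14) gives $\operatorname{av}(I')\le C\varepsilon^{1/2}$. Now average the inequality
$$\alpha_k\eta_k^2=\omega_kZ_k\le Y^*\omega_k/\varepsilon+I_k'\alpha_k\eta_k^2.$$
By (13) and the Cauchy–Schwarz inequality,
$$Y-C\varepsilon^{1/2}\le Y^*(1+\varepsilon)+C\varepsilon^{1/4},$$
with $C$ depending only on $\mu$. This is false for small $\varepsilon$.

(iii) Apply (i) with $\mu=-1/5$, for which $\chi(\mu)=7/67$, and with $\chi=\rho=1/10$. By Lévy's zero-one law, $\mathbb P_{\mathsf s_k}(\mathcal L^+)\to\mathbf 1_{\mathcal L^+}$ a.s. If a compact set is visited infinitely often, the lower bound from (i) forces $\mathcal L^+$ to occur. But then $|\hat b_k|\to\infty$, a contradiction. ■

**Remark 2.** The mechanism is self-reinforcing. With a large $\hat b_k$, the controller expects a tiny correction $\xi_k$ to bring the state to zero in one step. If the gain $M_k$ already in use makes the state overshoot moderately, least squares attributes the overshoot to the correction and enlarges $\hat b_k$. The corrections then shrink, and the gain freezes.

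The limiting loop is stable, so a plot of the state need not reveal the failure. For $a\ge0$, however, the optimal pole $aR/(R+\gamma b^2P^\star)$, with $P^\star$ the Riccati solution, is nonnegative. A gain frozen at a negative pole is then optimal for no choice of $Q$, $R$ and $\gamma$. □

## V. Example

The size of the obstruction can be computed in closed form. Take a scalar linear plant with $b\ne0$ and $W=1$. Freeze (3) at the exact model and any kernel $P>0$, and put
$$\theta:=\frac{\gamma Pb^2}{R+\gamma Pb^2}\in(0,1),\qquad r:=(1-\theta)a.$$
Assume $|r|<1$ and $r\ne\theta$. The least squares fit does not depend on $\sigma$, so take $\sigma=1$. In the stationary regime,
$$u_k=-\frac\theta b(ax_k+w_k),\qquad x_k=w_k+(r-\theta)v_k,\qquad v_{k+1}=rv_k+w_k.$$

The regressors span the same space as $(\Delta w_k,\Delta v_k)$. These have variances $2$ and $2/(1+r)$ and covariance $-1$. Their covariances with $\Delta w_{k+1}$ are $-1$ and $0$. The projection of $\Delta w_{k+1}$ onto the regressors is therefore
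$$-\frac{2\Delta w_k+(1+r)\Delta v_k}{3-r}.$$
Reading off the coefficient of $\Delta u_k$, the refitted input gain $b^+$ satisfies
$$\frac{b^+-b}b=\frac{1+2\theta-r}{\theta(3-r)(\theta-r)},\qquad\Big|\frac{b^+-b}b\Big|\ge\frac1{|\theta-r|}>\frac12.$$
Thus the exact model generates data from which the input gain is misestimated by more than 50%, although the regressors have full rank. As $R\to0$ with $P$ fixed, $b^+\to2b$.

*Comparison.* Following Anderson and Hsiao [14], one may correlate the prediction error with the lagged level $z_{k-1}$ instead of $X_k$. For a stabilizing design in any dimension, (7) is then replaced by $(\Theta-\hat\Theta)(F-I)\Sigma$. This vanishes at the exact model, and only there when $\Sigma\succ0$. The missing fixed point is thus restored without changing the control law. We make no convergence claim for this variant.

## VI. Conclusions

Under white process noise, least squares on increments and an incremental control law have no active stabilizing fixed point. Neither weak noise nor vanishing probing removes this obstruction. For first-order Gaussian plants under Assumption 2 and slow forgetting, the loop is transient and can lock in at poles in $(1-\sqrt2,0)$, independently of the cost. It remains open whether lock-in has probability one, what form it takes in higher dimensions, and which fixed points appear under colored noise or persistent probing.
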